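# Limits of Coordinate-ordering-free Upper Bounds for Linear Insertion-Deletion Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $D(C)$ be the largest insdel distance of a linear code $C$ over all orderings of its coordinates, so that $2\le D(C)\le 2d_H(C)$. We prove that over every fixed finite field it is NP-hard to distinguish $D(C)=2$ from $D(C)=2d_H(C)$, even for asymptotically good codes of small constant rate. Hence, unless NP = coNP, every coordinate-ordering-free upper bound with efficiently checkable certificates fails to improve on $2d_H$ for some codes whose true value is $2$. We also prove unconditionally that, for rates in any open subinterval of $(0,1/2)$, both extremes occur for asymptotically good codes with identical generalized Hamming weights.

## I. Introduction

Codes correcting insertions and deletions go back to Levenshtein [1]; see [2] for a survey. The insdel distance of two words in $\mathbf F_q^n$ is $2(n-l)$, where $l$ is the length of a longest common subsequence. Its minimum over distinct codewords of $C$ is written $d_{insdel}(C)$. A code corrects $t$ deletions exactly when $d_{insdel}(C)>2t$. The *direct bound* is $d_{insdel}\le 2d_H$, where $d_H$ is the minimum Hamming distance.

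For a linear code $C$ and a set $T$ of coordinates, let $\Phi_T$ be the projection to $T$. The numbers $\dim\Phi_T(C)$ are the *partial ranks*, and $T$ is *information free* if $\dim\Phi_T(C)=|T|$. The generalized Hamming weight $d_r$ is the smallest support size of an $r$-dimensional subcode [3].

Abdel-Ghaffar, Ferreira and Cheng [4] showed that a linear code of rate above $1/2$ has insdel distance $2$. Cheng, Guruswami, Haeupler and Li [5] proved the half-Singleton bound, and showed that random linear codes of rate below $1/2$ correct a constant fraction of errors. Chen [6] gave bounds in terms of partial ranks and stressed their dependence on the ordering of the coordinates. Further upper bounds appear in [7], [8]. The best possible coordinate-ordering-free upper bound for a given code is
$$D(C)=\max_\pi d_{insdel}(C^\pi),$$
where $C^\pi$ is $C$ written in the ordering $\pi$. Chen asked how tight his bounds are, and whether a suitable ordering gives a lower bound in terms of $d_H$ [6, Section V].

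Lower bounds on $D(C)$ are known for special codes. Beelen et al. [9] treated full-length Reed-Solomon codes. The closest work is that of Liu, Tang and Zhou [8]. They determined the order of $2n-D(C)$ for projective codes over large alphabets with small symbol multiplicities, and showed that random orderings attain it. Random evaluation codes are studied in [10], [11].

We prove two results on how far coordinate-ordering-free bounds can be improved for general linear codes. Both hold over every fixed field, including $\mathbf F_2$.

First, it is NP-hard to distinguish $D(C)=2$ from $D(C)=2d_H$ for codes of small constant rate with $d_H=\Omega(n)$ (Theorem 3.1). The value $d_H$ is part of the input, so the difficulty is not that of computing the Hamming distance [12]. A bound in the style of [6] is certified by exhibiting codewords and sets of coordinates. Unless NP = coNP, every ordering-free bound with such certificates is off by a factor $\Omega(n)$ on infinitely many codes (Corollary 3.2).

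Second, for rates in any open subinterval of $(0,1/2)$, there are codes $C^-$ and $C^+$ with the same length, dimension and generalized Hamming weights such that $D(C^-)=2$ and $D(C^+)=2d_H=\Omega(n)$ (Theorem 4.1). Thus Chen's question on lower bounds has a negative answer for general linear codes, even at low rate. Moreover, all but an exponentially small fraction of the orderings of $C^+$ have insdel distance $2$. Random orderings therefore need not reveal $D(C)$.

The constants in $\Omega(n)$ are small and we do not optimize them. The main work is the gap between $2$ and $\Omega(n)$. Exact equality with $2d_H$ then comes from appending a short repetition code.

## II. Main results

Throughout, $q$ is fixed. Coordinates form a finite set, and an ordering assigns them to the positions $1,2,\dots$. A *scaling* multiplies each coordinate by a nonzero field element. Let $C(T)$ be the subcode of words supported in $T$, and define the *excess*
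$$\mathrm{ex}_C(T)=\dim C(T)+\dim\Phi_T(C)-|T|.$$
It is additive over direct sums and unchanged by scaling. The first lemma combines the dimension count of [4] with the shifting argument of [6, Theorem 2.1].

**Lemma 2.1.** *If a set $T$ of consecutive positions has $\mathrm{ex}_C(T)>0$, then $d_{insdel}(C)=2$.*

*Proof.* Let $\tau(y_1,\dots,y_h)=(0,y_1,\dots,y_{h-1})$, where $h=|T|$. Since $\tau-1$ is invertible, the dimensions of $(\tau-1)\Phi_T(C)$ and $\Phi_T(C(T))$ sum to more than $h$. So there are $a\in C$ and $0\ne x\in C(T)$ with $\Phi_T(a+x)=\tau\Phi_T(a)$. Deleting the last position of $T$ from $a$, and the first position of $T$ from $a+x$, gives the same word. ∎

We now attach a code to a graph. We use the following standard consequence of concatenation [13]. For every $\eta>0$ there is $\delta(\eta)\in(0,1)$ such that, for all large $h$, one can construct in polynomial time a linear code of length $h$, redundancy at most $\eta h$ and distance at least $\delta(\eta)h$.

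**Parameters.** Fix integers $K\ge2$ and $\Delta\ge1$, and a number $0<\gamma\le10^{-7}$. Put
$$\varepsilon=\delta\Big(\frac1{4K}\Big),\qquad \mu=\frac{\varepsilon^2}{1000},\qquad \sigma=\frac{\mu^2}{8},\qquad \varepsilon_1=\min\Big\{\varepsilon,\ \frac1{4K},\ \delta\Big(\frac{\sigma}{8K\Delta^2}\Big)\Big\}.$$
It will be important that $\sigma$ does not depend on $\Delta$. Choose an even $j$ with $2^{-j}\Delta^2\le\varepsilon_1\sigma/10$. Choose $L\in\{\Delta j,\Delta j+1\}$ not divisible by the characteristic, and put $\zeta=1+\Delta L$. Finally fix an integer
$$M\ge M_0:=\lceil \zeta^2/(\gamma\varepsilon_1\sigma)\rceil .$$

Let $\Gamma=(V,E)$ be a graph of maximum degree at most $\Delta$, and let $m$ be an integer with $m\le|V|\le\Delta m$. We write $\alpha$ for the independence number. Put $n=Mm$ and $s=\lfloor\sigma m\rfloor$. We always take $m$ large in terms of the constants above, so in particular $s\ge\sigma m/2$.

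**Coordinates.** In a set $\Omega$ of $n$ coordinates choose disjoint subsets: a set $S$ of size $s$, and a *cloud* $\Omega_v$ of size $L$ for each $v\in V$. Their union $Z$ satisfies $|Z|\le\zeta m\le\gamma n$. Each cloud contains $\Delta$ disjoint *arms* of size $j$. Give each edge $e$ one arm at each of its endpoints, using no arm twice. Let $z_e$ be the word equal to $(1,-1,\dots,1,-1)$ on each of these two arms and zero elsewhere.

**The code.** Take linear codes $A\subseteq\mathbf F_q^S$ and $B\subseteq\mathbf F_q^E$, each of redundancy at most $s/(4K)$, whose nonzero words have weight at least $\varepsilon s$ and $\varepsilon_1s$ respectively. The code $B$ is obtained by shortening a code of length $\Delta^2m$. Extend the words of $A$ by zeros, and set
$$X=A\oplus\Big\{\sum_e\beta_ez_e:\beta\in B\Big\},\qquad P=\Big\{c\in\mathbf F_q^\Omega:\sum_{y\in\Omega_v}c_y=0\text{ for all }v\Big\}.$$
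Then $X\subseteq P$. Call a linear code $U\subseteq\mathbf F_q^\Omega$ a *base code* if

- (U1) $\dim U\le10^{-7}n$;
- (U2) each nonzero word of $U$ has Hamming distance at least $n/40$ from each constant word;
- (U3) each set of at most $2\gamma n$ coordinates is information free for $U$.

Given a base code, define
$$C(\Gamma)=X+(U\cap P)\subseteq P.$$

**Lemma 2.2.** *The code $C=C(\Gamma)$ has the following properties.*

*(a) $s/2\le\dim C\le2\cdot10^{-7}n$.*

*(b) Each word of $C\setminus X$ has Hamming distance at least $n/50$ from each constant word.*

*(c) $d_H(C)\ge\varepsilon_1s$.*

*(d) $\Phi_T(C)=\Phi_T(P)$ whenever $|T|\le\gamma n$.*

*Proof.* The code $X$ contains $A$ and is supported in $Z$. With (U1) and (U2) this gives (a) and (b). Part (c) follows from (b) and the distances of $A$ and $B$. For (d), let $c\in P$. By (U3) some $w\in U$ agrees with $c$ on $T\cup Z$. Membership in $P$ depends only on the coordinates in $Z$, so $w\in U\cap P$. ∎

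For a set $T$ of coordinates, let $\Gamma_T$ be the subgraph induced by the vertices whose clouds lie in $T$.

**Theorem 2.1.** *If $T\subseteq\Omega$ and $|T|\le\gamma n$, then*
$$\mathrm{ex}_{C(\Gamma)}(T)\ge|T\cap S|-\frac{s}{2K}-\alpha(\Gamma_T).$$

*Proof.* Write $C=C(\Gamma)$ and $\Gamma_T=(V_T,E_T)$. By Lemma 2.2(d), $\dim\Phi_T(C)=|T|-|V_T|$. The words $z_e$ with $e\in E_T$ are supported in $T$, so
$$\dim C(T)\ge\Big(|T\cap S|-\frac s{4K}\Big)+\Big(|E_T|-\frac s{4K}\Big).$$
Removing one endpoint of each edge shows that $|V_T|-|E_T|\le\alpha(\Gamma_T)$. ∎

Let $\mathrm{Rep}_d$ be the repetition code of length $d$.

**Corollary 2.1.** *Let $d<s/(4K)$ and let $Y$ be a linear code, possibly of length zero. Suppose an ordering of $C(\Gamma)\oplus Y\oplus\mathrm{Rep}_d$ is cut into $K$ intervals. Assume that each interval $T$ has length at most $\gamma n$, meets the coordinates of $Y$ in an information free set, and satisfies $\alpha(\Gamma_T)\le s/(4K)$. Then the insdel distance in this ordering is $2$, under every scaling.*

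*Proof.* Some interval contains at least $s/K$ elements of $S$. The three summands contribute at least $s/(4K)$, $0$ and $-d$ to its excess. Apply Lemma 2.1. ∎

For the opposite direction we need three probabilistic tools. The first is the bounded differences inequality [14]. Let $f$ be a function of independent uniform permutations of sets of total size $h$. If composing one permutation with a transposition changes $f$ by at most $\kappa$, then
$$\Pr[f\ge\mathbb Ef+w]\le\exp\big(-w^2/(2\kappa^2h)\big).\tag{1}$$
The second formalizes a step-by-step rank argument of the kind used for random Reed-Solomon codes in [10].

**Lemma 2.3.** *Let $W_0$ be a vector space and $\mathcal B\subseteq W_0$. Let $W_0\supseteq W_1\supseteq\dots\supseteq W_u$ be random subspaces revealed in turn. Suppose that whenever $W_{i-1}$ meets $\mathcal B$, the probability of $W_i\ne W_{i-1}$, given the past, is at least $p$. If $\dim W_0\le pu/2$, then $W_u$ meets $\mathcal B$ with probability at most $\exp(-pu/8)$.*

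*Proof.* Call step $i$ a success if $W_i\ne W_{i-1}$ or $W_{i-1}\cap\mathcal B=\emptyset$. The number of successes stochastically dominates a binomial variable with parameters $u$ and $p$. If $W_u$ meets $\mathcal B$, there were at most $\dim W_0$ successes. Apply the Chernoff bound. ∎

**Lemma 2.4.** *Let $\xi_1,\dots,\xi_L\in\mathbf F_q$ be independent and identically distributed, with $\Pr[\xi_1\ne0]\ge\mu$. Then $\Pr[\xi_1+\dots+\xi_L\ne0]\ge\mu$.*

*Proof.* Adding an independent variable does not increase the largest probability of a single value. Let $\lambda$ be a most likely value of $\xi_1$, and let $p=\Pr[\xi_1\ne\lambda]$. If $p\ge\mu$ we are done. Otherwise $\lambda\ne0$ and $p<\mu\le1/8$.

If $Lp\le1/2$, then with probability at least $1/2$ all terms equal $\lambda$, and the sum is $L\lambda\ne0$. If $Lp>1/2$, consider the first $h=\lfloor1/(2p)\rfloor$ terms. They all equal $\lambda$ with probability at least $1/2$. Exactly one of them differs from $\lambda$ with probability $hp(1-p)^{h-1}\ge1/8$. These two events give different partial sums. So the partial sum, and hence the total, takes no value with probability above $7/8$. ∎

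**Theorem 2.2.** *There is $c_0>0$, depending only on $q,K,\Delta,\gamma,M$, such that for all large $m$ the condition $\alpha(\Gamma)\ge m$ implies $D(C(\Gamma))\ge c_0n$.*

*Proof.* The idea is to keep each cloud of an independent set inside a short block, and to scatter all other coordinates. A shifted region then contains many parity checks but few of the words $z_e$. The checks outnumber the degrees of freedom supplied by $S$.

*The ordering.* Let $C=C(\Gamma)$ and let $V_0$ be an independent set of size $m$. Cut the positions into $m$ blocks $I_v$, $v\in V_0$, each of $M$ consecutive positions. Call the coordinates in $\bigcup_{v\in V_0}\Omega_v$ *tied*, and the other $n'\ge0.999n$ coordinates *loose*. Let $\pi$ be uniform among the orderings that place $\Omega_v$ inside $I_v$ for all $v\in V_0$. Write $\pi(i)$ for the coordinate at position $i$.

We can generate $\pi$ from one such ordering by permuting the loose coordinates uniformly, and then permuting each block uniformly and independently. Thus (1), with $h\le2n$, applies to any function of $\pi$ that changes by $O(1)$ when two entries are swapped.

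*Alignments.* Put $\ell=\lfloor\varepsilon n/(40s)\rfloor$. Then $\ell\ge\varepsilon n/(80s)\ge1$ and $\ell=O(1)$. Let
$$1\le t\le\varepsilon_1s/(10\ell).\tag{2}$$
An *alignment* is a list of $n-t$ pairs of positions $(i,i')$, strictly increasing in both entries. Codewords $a,b$ *satisfy* it if $a_{\pi(i)}=b_{\pi(i')}$ for all its pairs. Fix an alignment. An event is *negligible* if its probability is at most $\exp(-\Omega(n))$, with a constant independent of $t$ and of the alignment. We show that the existence of distinct $a,b\in C$ satisfying the alignment is negligible.

A pair is *fixed* if $i=i'$ and *moving* otherwise. Let $T$ be the set of positions in no fixed pair. If $a,b$ satisfy the alignment, then $b-a$ vanishes at the positions outside $T$.

The $|T|-t$ moving pairs form arcs $i\to i'$ on $T$. All in-degrees and out-degrees are at most one, and monotonicity excludes cycles. So $T$ splits into $t$ directed paths, possibly single points, which we call *chains*; compare [8], [10]. No arc crosses a fixed position, so $T$ is a union of at most $t$ intervals.

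*Step 1: words outside $X$.* Let $W_0=C\times C$, and let
$$\mathcal B=\begin{cases}\{(a,b):a\notin X\text{ or }b\notin X\}&\text{if }|T|>n/3,\\ \{(a,b):b-a\notin X\}&\text{if }|T|\le n/3.\end{cases}$$
In the first case, alternate arcs along the chains give at least $n/8$ moving pairs with no position in common. In the second case we use the fixed pairs, of which there are at least $2n/3$.

Reveal the positions of the tied coordinates. Keep $u=\lfloor n/400\rfloor$ of the selected pairs that avoid these positions. Reveal the coordinates at these pairs, one pair at a time, each time imposing the equation $a_{\pi(i)}=b_{\pi(i')}$ on the current subspace.

Fewer than $n/100$ coordinates are ever revealed. By Lemma 2.2(b), a given word of $C\setminus X$ therefore differs from a given value at the next revealed coordinate with probability at least $1/100$. Suppose the current subspace contains some $(a,b)\in\mathcal B$. For a fixed pair, apply this observation to $b-a$ and the value $0$. For a moving pair, apply it to whichever of $a,b$ lies outside $X$, after revealing the other word's entry. In both cases the dimension drops with probability at least $1/100$.

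Since $\dim W_0\le u/200$, Lemma 2.3 applies. Outside a negligible event, no element of $\mathcal B$ satisfies the alignment.

*Step 2: two words of $X$.* Let $f$ count the moving pairs whose two positions both hold coordinates of $Z$. Consider one position, possibly conditioning on the coordinate at one other position. It holds a tied coordinate with probability at most $L/(M-1)$, and a loose coordinate of $Z$ with probability at most $|Z|/(n'-1)$. These bounds sum to at most $4\zeta/M$. Hence
$$\mathbb Ef\le16\zeta^2m/M\le\varepsilon_1s/10.$$
By (1), $f\le\varepsilon_1s/5$ outside a negligible event.

Suppose this holds and $a,b\in X$ satisfy the alignment. A position of $T$ where $a$ is nonzero is either unmatched in $a$ or is the first entry of a pair counted by $f$. The analogous statement holds for $b$. So $wt(b-a)\le2(f+t)<\varepsilon_1s$, and $a=b$.

*Step 3: the edge words.* Suppose $|T|\le n/3$. Let $f'$ count the edges whose two arms are both placed inside $T$. Since $V_0$ is independent, every edge has an arm consisting of $j$ loose coordinates. Therefore
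$$\mathbb Ef'\le|E|(|T|/n')^j\le2^{-j}\Delta^2m\le\varepsilon_1s/5.$$
By (1), $f'<\varepsilon_1s$ outside a negligible event. In that case, by the distance of $B$, every word of $X$ that vanishes at the positions outside $T$ lies in $A$.

*Step 4: differences in $A$.* Let $\Sigma$ be the set of positions holding $S$. Let $f''$ count the pairs of elements of $\Sigma$ that lie on one chain, at most $\ell$ arcs apart. Then
$$\mathbb Ef''\le\ell n(s/n')^2\le\varepsilon s/20.$$
A swap changes $f''$ by at most $4\ell=O(1)$. So $f''\le\varepsilon s/10$ outside a negligible event. Condition on a set $\Sigma$ for which this holds. The position sets of the clouds $\Omega_v$, $v\in V_0$, are now independent uniform $L$-subsets of the sets $I_v\setminus\Sigma$.

In this step vectors are indexed by positions. Let $W_0$ be the space of pairs $(y,x)\in\mathbf F_q^T\times\mathbf F_q^T$ such that $x$ is supported in $\Sigma$ and
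$$y_i=y_{i'}+x_{i'}\quad\text{for every arc }i\to i'.\tag{3}$$
Such a pair is determined by $x$ and one value of $y$ on each chain. Thus $\dim W_0\le s+t\le2s$. Let $\mathcal B$ consist of the pairs with $wt(x)\ge\varepsilon s$. Call a block *heavy* for $y$ if it lies in $T$ and has at least $\mu M$ positions outside $\Sigma$ where $y\ne0$.

We claim that every $(y,x)\in\mathcal B$ has at least $\mu m$ heavy blocks. Call $i\in supp(x)$ *isolated* if it has $\ell$ predecessors and $\ell$ successors on its chain, none of them in $\Sigma$. At most $2f''+2\ell t\le\varepsilon s/2$ elements of $supp(x)$ are not isolated.

For an isolated $i$, equation (3) makes $y$ constant on the $\ell$ predecessors and constant on the $\ell$ successors. The two constants differ by $x_i\ne0$, so one of them is nonzero. A position belongs to at most two of these runs. Hence the number of positions in $T\setminus\Sigma$ where $y\ne0$ is at least
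$$\varepsilon s\ell/4\ge\varepsilon^2n/320\ge3\mu n.$$
At most $2t$ blocks meet both $T$ and its complement, and they account for at most $2tM\le\mu n$ of these positions. The other blocks that are not heavy account for at most $\mu n$. The claim follows.

Now perform $u=\lceil\mu m\rceil$ rounds. If the current subspace meets $\mathcal B$, choose $(y,x)$ in the intersection and a block $I_v$ that is heavy for $y$ and not yet used. Reveal the positions of $\Omega_v$, and impose the equation that the first vector sums to zero on them. If the subspace does not meet $\mathcal B$, do nothing.

By Lemma 2.4, the sum of $y$ over $L$ independent uniform positions of $I_v\setminus\Sigma$ is nonzero with probability at least $\mu$. These positions contain a repetition with probability at most $L^2/(2\mu M)\le\mu/2$. So the sum over a uniform $L$-subset is nonzero with probability at least $\mu/2$, and in that case the dimension drops. Since $2s\le\mu^2m/4$, Lemma 2.3 applies with $p=\mu/2$. Outside a negligible event, $W_u\cap\mathcal B=\emptyset$.

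Suppose $a,b\in C$ satisfy the alignment and $0\ne b-a\in A$. The entries of $a$ and $b-a$ at the positions of $T$ form an element of $\mathcal B$. It lies in $W_u$ because $a\in P$. So the existence of such a pair is negligible.

*Conclusion.* If $|T|>n/3$, Steps 1 and 2 force $a=b$. If $|T|\le n/3$, Steps 1, 3 and 4 give in turn $b-a\in X$, $b-a\in A$ and $b-a=0$. So there is $c_1>0$ such that each alignment is satisfied by distinct codewords with probability at most $\exp(-c_1n)$.

Take $t=\lfloor c_0n\rfloor$, with $c_0>0$ so small that (2) holds and $\binom nt^2\le\exp(c_1n/2)$. By the union bound over all alignments, in some ordering no two distinct codewords have a common subsequence of length $n-t$. ∎

**Lemma 2.5.** *Let $C_1,\dots,C_w$ be ordered linear codes, each of insdel distance at least $6d$. Then $C_1\oplus\dots\oplus C_w\oplus\mathrm{Rep}_d$, with the summands written one after another, has insdel distance exactly $2d$.*

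*Proof.* The direct bound gives at most $2d$. Suppose two distinct codewords have a common subsequence that omits $t<d$ symbols of each. Matched positions differ by at most $t$. So all but at most $3t$ positions in the segment of $C_i$ are matched inside that segment. The two components in $C_i$ are then at distance at most $6t<6d$, and hence are equal. The codewords therefore differ only in $\mathrm{Rep}_d$. Some symbol then occurs $d$ more times in one than in the other, which forces $t\ge d$. ∎

## III. Hardness of coordinate-orderings

We first construct base codes deterministically. We use the Garcia-Stichtenoth tower [15]. For a prime power $w\ge7$, its $i$-th function field over $\mathbf F_{w^2}$ has genus at most $w^i$, a rational place $P_\infty$, and at least $w^i(w-1)$ further rational places. Generator matrices of the one-point codes on these $w^i(w-1)$ places can be computed in polynomial time [16].

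**Lemma 3.1.** *There are constants $w$ and $0<\gamma\le10^{-7}$, depending only on $q$, with the following property. For fixed $M_0\ge100$ and large $m$, one can compute in time polynomial in $m$ an integer $M\in[M_0,2wM_0]$ and a base code of length $Mm$.*

*Proof.* Let $w$ be a large power of $q$, and write $w^2=q^\nu$. Let $P_0$ be one of the $w^i(w-1)$ places. Evaluate the Riemann-Roch space $\mathcal L(3w^iP_\infty-P_0)$ at the other $h_i=w^i(w-1)-1$ places. Expand each symbol in a basis over $\mathbf F_q$. This gives a linear code of length $n_i=\nu h_i$ and dimension at most $3\nu w^i$. By Riemann-Roch, evaluation at any $w^i$ of the places is surjective. So any $w^i$ coordinates are information free.

A nonzero function in this space vanishes at $P_0$. It is therefore nonconstant, and takes each value at most $3w^i$ times. A Hamming ball of radius $\nu/20$ in $\mathbf F_q^\nu$ has at most
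$$2^{H_2(1/20)\nu}q^{\nu/20}\le q^{2\nu/5}=w^{4/5}\tag{4}$$
elements. So the expanded symbol is within distance $\nu/20$ of a given constant vector at no more than $3w^{i+4/5}\le h_i/10$ places. Every nonzero codeword thus has distance at least $0.045n_i$ from every constant word.

Take the least $i$ with $n_i\ge M_0m$, and put $M=\lfloor n_i/m\rfloor\le2wM_0$. Puncture fewer than $m\le n_i/100$ coordinates to reach length $Mm$. For large $w$, properties (U1)–(U3) hold with $\gamma=\min\{10^{-7},1/(2\nu w)\}$. ∎

We also use the following standard consequence of the PCP theorem.

**Gap theorem for independent sets ([17]–[19]).** *For every $\eta>0$ there is $\Delta$ such that the following problem is NP-hard. Given a graph $\Gamma$ of maximum degree at most $\Delta$ and an integer $m$ with $m\le|V|\le\Delta m$, distinguish $\alpha(\Gamma)\ge m$ from $\alpha(\Gamma)\le\eta m$.*

This form is obtained by applying parallel repetition [18] to bounded-occurrence gap 3SAT [19] and taking the conflict graph of [17]. Here $m$ is the number of constraints.

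**Theorem 3.1.** *For every prime power $q$ there is $c>0$ such that the following promise problem is NP-hard under deterministic many-one reductions. The input is a generator matrix of a linear $[N,k]_q$ code $C$ with $cN\le k\le10^{-6}N$, together with its minimum Hamming distance $d_H\ge cN$. The two cases are:*

- *YES: $D(C)=2d_H$.*
- *NO: the insdel distance is $2$ in every ordering and under every scaling.*

*Proof.* Take $w$ and $\gamma$ from Lemma 3.1, and put $K=\lceil2/\gamma\rceil$. This fixes $\sigma$. Take $\Delta$ from the gap theorem with $\eta=\sigma/(8K)$. This fixes $M_0$. Let $c_0$ be a constant that works in Theorem 2.2 for all of the finitely many $M\in[M_0,2wM_0]$. All constants may be taken rational.

Given $(\Gamma,m)$, we may assume that $m$ is large by taking disjoint copies. Build $C(\Gamma)$ from the base code of Lemma 3.1, and output
$$C=C(\Gamma)\oplus\mathrm{Rep}_d,\qquad d=\lfloor\min\{c_0n/6,\ \varepsilon_1s/2\}\rfloor.$$
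This takes polynomial time. By Lemma 2.2 the dimension is in the required range, and $d_H(C)=d=\Omega(N)$.

If $\alpha(\Gamma)\ge m$, then Theorem 2.2 and Lemma 2.5 give $D(C)=2d$.

If $\alpha(\Gamma)\le\eta m$, then $\alpha(\Gamma)\le s/(4K)$. Cut any ordering into $K$ intervals of length at most $\lceil(n+d)/K\rceil\le\gamma n$. Since $d<s/(4K)$, Corollary 2.1 applies. ∎

Applying the reduction to disjoint copies of one NO graph gives an explicit asymptotically good family, of rate at most $10^{-6}$, that corrects no deletion in any ordering.

**Corollary 3.1.** *For fixed $q$ and $t\ge1$, it is NP-complete to decide whether some ordering of a given linear code corrects $t$ deletions. Unless P = NP, no polynomial-time algorithm approximates $D(C)$ within a factor $o(N)$.*

*Proof.* Only membership in NP remains to be shown. Guess the ordering. For each of the $\binom Nt^2$ alignments, solve the linear system for $(a,b)\in C\times C$, and check that all solutions have $a=b$. ∎

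Call a *certifiable bound* a polynomial-time verifier that reads a generator matrix of $C$, a number $b$ and a certificate of polynomial length, and accepts only if $D(C)\le b$. The certificate may be hard to find. For example, it may list minimum weight codewords, subcodes of small support or information free sets.

**Corollary 3.2.** *Suppose NP ≠ coNP. For every certifiable bound over $\mathbf F_q$, there are infinitely many generator matrices of codes with rate and relative distance at least $c$, and with $D(C)=2$, for which no number $b<2d_H$ is accepted.*

*Proof.* Otherwise all but finitely many NO instances of Theorem 3.1 have a certificate for some $b<2d_H$. No YES instance has one. This puts an NP-complete problem in coNP. ∎

## IV. Insdel distances of codes with the same generalized Hamming weights

No complexity assumption is used in this section. We need some standard properties of random linear codes; part (b) is due to [5].

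**Lemma 4.1.** *For every rational $\rho\in(0,1/2)$ there is $\theta(\rho)\in(0,\rho]$ such that, for all large $h$ with $\rho h$ an integer, some linear $[h,\rho h]_q$ code $U$ has the following properties.*

*(a) Every set of at most $\theta(\rho)h$ coordinates is information free.*

*(b) $d_{insdel}(U)\ge\theta(\rho)h$.*

*(c) $\dim\Phi_T(U)\ge\min\{|T|,\rho h\}-2\sqrt h$ for every $T$.*

*(d) Every nonzero codeword has Hamming distance at least $h/40$ from every constant word.*

*Proof.* We check that a uniform generator matrix gives each property with probability tending to one. Part (a) is the Gilbert-Varshamov bound for the dual code. Part (d) follows from a union bound and the ball estimate in (4).

For (b), two distinct messages satisfy a given alignment of $h-t$ pairs with probability $q^{-(h-t)}$. This is clear for linearly independent messages. For dependent messages the codewords are $\lambda y$ and $\lambda'y$, with $y$ uniform and $\lambda\ne\lambda'$, and the equations are triangular along each chain. Moreover $q^{2\rho h}\binom ht^2q^{-(h-t)}\to0$ when $t/h$ is a small constant.

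For (c), the rank of a uniform matrix falls short of its maximum by $g$ or more with probability at most $4q^{-g^2}$, by counting possible $g$-dimensional kernels. Take $g=\lceil2\sqrt h\rceil$ and sum over the $2^h$ sets $T$. ∎

**Theorem 4.1.** *Fix a prime power $q$ and $0<R_1<R_2<1/2$. There is $c>0$ such that, for infinitely many $N$, there are linear $[N,k]_q$ codes $C^-$ and $C^+$ with $R_1<k/N<R_2$ and the following properties.*

*(i) $d_r(C^-)=d_r(C^+)$ for all $1\le r\le k$, and $d_H\ge cN$.*

*(ii) $C^-$ has insdel distance $2$ in every ordering and under every scaling.*

*(iii) $D(C^+)=2d_H$.*

*(iv) All but a fraction $\exp(-cN)$ of the orderings of $C^+$ have insdel distance $2$.*

*Proof.* We apply Section II to two regular graphs. We then add a summand that hides the range in which their weight hierarchies might differ, and another that adjusts the rate.

*Construction.* Put $\rho=10^{-7}$, $\gamma=\theta(\rho)/2$ and $J=\lceil125/\gamma\rceil$. Choose a rational $R\in(R_1,R_2)$ and a large integer $\Lambda$. Then choose integers $K$, $\Delta$ and $M$, in this order, with
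$$\frac{\Lambda+4}K\le\min\Big\{\frac\gamma J,\ \theta(R)\Big\},\qquad \Delta\ge\frac{16K}\sigma,\qquad M\ge\max\{M_0,J\zeta\}.$$
In particular $|Z|\le n/J$. Let $m$ run through the large multiples of a fixed integer, chosen so that all divisibility conditions below hold.

On the same $2m$ vertices, let $\Gamma^-$ be a disjoint union of cliques of size $\Delta+1$, and let $\Gamma^+$ be a $\Delta$-regular bipartite graph. Both have $\Delta m$ edges. We have $\alpha(\Gamma^-)=2m/(\Delta+1)\le s/(4K)$ and $\alpha(\Gamma^+)\ge m$.

Take three codes from Lemma 4.1: $U$ of length $n$ and rate $\rho$, $U_0$ of length $n/J$ and rate $\rho$, and $U_1$ of length $\Lambda n$ and rate $R$. Then $U$ is a base code. Number the edges of both graphs, and build $C(\Gamma^\pm)$ using the same $S$, clouds, $A$, $B$ and $U$. The space $P$ is the same for both graphs, and the spaces $X^\pm$ differ by a permutation of coordinates.

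Let $Y_0$ be the direct sum of $J$ copies of $U_0$, and define
$$C^\pm=C(\Gamma^\pm)\oplus Y_0\oplus U_1\oplus\mathrm{Rep}_d.$$
Here $d=\Omega(n)$ is chosen so that $d\le\varepsilon_1s/2$ and $6d$ is at most each of $c_0n$, $d_{insdel}(U_0)$ and $d_{insdel}(U_1)$. Both codes have $d_H=d$. By (U2), $X^\pm\cap U=0$, so the codes $C(\Gamma^\pm)$ have a common dimension $k_0\le\rho n+n/J$. For large $\Lambda$, the common rate of $C^\pm$ lies in $(R_1,R_2)$.

*Proof of (ii)–(iv).* Part (iii) follows from Theorem 2.2 and Lemma 2.5.

Cut the $N$ positions into $K$ nearly equal intervals. Each has length at most $(\Lambda+4)n/K\le\gamma n$. By Lemma 4.1(a), in any ordering each interval meets the coordinates of $Y_0\oplus U_1$ in an information free set. So Corollary 2.1 gives (ii).

In a uniform ordering of $C^+$, a given cloud lies within a single interval with probability at most $2^{1-L}$. The expected number of such clouds is at most $2^{1-j}\Delta m\le s/(10K)$. By (1), their number exceeds $s/(4K)$ with probability at most $\exp(-\Omega(N))$. Otherwise Corollary 2.1 applies again, which gives (iv).

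*Proof of (i).* For a linear code $C$ put $p_C(u)=\min_{|T|=u}\dim\Phi_T(C)$. This profile determines the generalized Hamming weights [20], since an $[N,k]$ code satisfies $d_r=N-\max\{u:p_C(u)\le k-r\}$. For a direct sum,
$$p_{C\oplus Y}(u)=\min_{u_1+u_2=u}\big(p_C(u_1)+p_Y(u_2)\big).\tag{5}$$
So it suffices to show that the two codes $C(\Gamma^\pm)\oplus Y_0$ have the same profile. Write $p^\pm$ for the profiles of $C(\Gamma^\pm)$.

For $u_1\le\gamma n$, Lemma 2.2(d) gives $p^+(u_1)=p^-(u_1)$. For $u_1>49n/50$, a codeword vanishing on $u_1$ coordinates lies in $X^\pm$, by Lemma 2.2(b). In this range
$$p^\pm(u_1)=k_0-\dim X^\pm+p_{X^\pm}(u_1),$$
and the two values again agree.

In the middle range $\gamma n<u_1\le49n/50$, we have $\min\{u_1,\rho n\}-\rho u_1\ge\gamma n/25\ge5n/J$. The subspace $U\cap P$ has codimension at most $|V|\le n/J$ in $U$. So Lemma 4.1(c) gives
$$p^\pm(u_1)\ge\rho u_1+4n/J-2\sqrt n.\tag{6}$$
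For $0\le u_2\le n$ we also have
$$\rho u_2-2J\sqrt n\le p_{Y_0}(u_2)\le\rho u_2+n/J.\tag{7}$$
The lower bound comes from Lemma 4.1(c). The upper bound comes from filling the copies of $U_0$ one at a time.

Now fix $0\le u\le2n$ in (5). Taking $u_1=0$ if $u\le n$, and $u_1=n$ otherwise, gives a value at most $\rho u+2n/J$. By (6) and (7), every $u_1$ in the middle range gives at least $\rho u+4n/J-O(\sqrt n)$. For large $n$ the minimum is therefore attained only outside the middle range, where $p^+$ and $p^-$ agree. ∎

**Corollary 4.1.** *Consider bounds on $D$ that are valid for all linear codes over $\mathbf F_q$ and depend only on the length, the dimension and the generalized Hamming weights. Every such upper bound is at least $2d_H\ge2cN$ on $C^-$, although $D(C^-)=2$. Every such lower bound is at most $2$ on $C^+$, although $D(C^+)=2d_H$.*

**Remark.** Corollary 2.4 of [6] states that $d_{insdel}\le\max\{2(d_r-2r+2),2\}$ for every $r$. Applied to the subcode $A$, this would contradict Theorem 2.2. That bound is valid when the subcode attaining $d_r$ has consecutive support, but it fails in general, because zero coordinates inside the support's range affect the insdel distance.

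For example, insert a zero between every two consecutive coordinates of the binary $[7,4,3]$ Hamming code. Then $d_4=7$, and the stated bound is $2$. In a common subsequence of length $12$, however, every moving pair involves a zero coordinate. The two codewords then differ in at most two positions, so they are equal. Hence $d_{insdel}\ge4$.

## V. Conclusion and open problems

Over every fixed field, the generalized Hamming weights cannot distinguish the two extreme values of $D(C)$ for asymptotically good codes. Unless NP = coNP, no certifiable bound can do so either. A certifiable ordering-free bound that is always close to the truth would therefore have to be restricted to special classes of codes. We leave three questions.

1) Our codes have small relative distance. For which pairs of rate and relative distance does Theorem 3.1 hold?

2) Deciding whether $D(C)\ge b$, with $b$ part of the input, is in $\Sigma_2^p$. Is it complete for this class?

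3) Can $D(C)$ be approximated efficiently for cyclic codes when $d_H$ is given?
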